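# Regression Discontinuity Inference with a Discrete Running Variable: Trading Smoothness Assumptions for Exceptional Cutoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Honest confidence intervals (CIs) for regression discontinuity designs need a restriction on the conditional expectation function that the researcher must supply. We show that with a discrete running variable this restriction can be dropped, if coverage may fail at a small share of the positions that the cutoff could have taken. We assume bounded conditional means, independent errors with known moment bounds, at least two observations at each of $G$ support points, and that $G$ exceeds a power of the logarithm of the sample size $N$. A single CI then has finite-sample coverage at all but a prescribed fraction of cutoffs, for all conditional means. With equal cell sizes, its expected length is at most a constant multiple of the sum of two terms. The first is the minimax length of an honest CI that knows a convex local restriction on each conditional mean, whichever such restrictions hold throughout the support. The second is $G^{1/4}/\sqrt N$, and it cannot be avoided. In particular, on an equally spaced support, one can match the order of length of the CI that knows a bound on the second derivative if and only if $G=O(N^{2/5})$.

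## 1. INTRODUCTION

In a sharp regression discontinuity design (RDD), treatment is determined by whether a running variable reaches a cutoff. If the conditional expectation functions (CEFs) of the potential outcomes are continuous, and the running variable has support arbitrarily close to the cutoff, the average effect at the cutoff is identified (Hahn, Todd, and van der Klaauw, 2001). Often, however, the running variable is a test score, a head count or a year of birth. The untreated mean at the cutoff must then be extrapolated across a gap that does not close as the sample grows.

Lee and Card (2008, LC) proposed to learn the size of the extrapolation error from the lack of fit at the observed support points. They treat specification errors as random effects and cluster the standard errors by the running variable. Kolesár and Rothe (2018, KR) showed that the resulting CIs can undercover severely when the CEF is a fixed function, and offered two honest alternatives. The BSD interval requires a known bound $K$ on the second derivative. The BME interval assumes that the specification error at the cutoff is no larger than elsewhere, and becomes very wide when there are many support points. The bound $K$ cannot be chosen from the data without losing honesty (Low, 1997; Armstrong and Kolesár, 2018). Optimized weights (Imbens and Wager, 2019) still require it, and the guarantee for the data-driven bound of Ghosh, Imbens, and Wager (2025) excludes discrete running variables. This leaves open the question behind LC's proposal: what can the observed support points tell us about the error at the cutoff when the CEF is fixed and unrestricted?

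This paper answers the question. No informative CI can cover at *every* cutoff, because the CEF may jump just where the cutoff happens to be. We therefore hold the population fixed and count the cutoffs at which a CI fails. We assume that the CEFs are bounded, that the errors are independent with known bounds on their second and fourth moments, and that each support point has at least two observations. We do not assume smoothness, or even continuity. For this summary, let the $G$ support points have equal cell sizes, let $N$ be the sample size, and let $\sigma^2$ bound the error variance.

Our main result (Theorems 1 and 2) is a single CI with two properties, valid when $G$ exceeds a multiple of $(\log N)^2$. First, for every pair of CEFs, it has coverage $1-\alpha$ at all but a fraction $\epsilon$ of the cutoffs. Second, suppose that each CEF satisfies some convex restriction on every window of $\ell+1$ consecutive support points, where $\ell$ may be of order $\sqrt G/\log N$. Then the expected length of the CI is at most

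$$C_{\alpha,\epsilon}\left(\chi+\sigma G^{1/4}/\sqrt N\right),$$

where $\chi$ is the minimax length of an honest CI that knows these restrictions and uses $\ell$ support points on either side of the cutoff. The bound holds for all such restrictions at once. They include bounds on derivatives of any order, shape restrictions, and periodic heaping patterns. The researcher needs to know neither the constant in the restriction nor its form.

The construction keeps LC's comparison of lack of fit with within-cell variance. It applies the comparison to an autoregression of the cell means, rather than to a polynomial in the running variable. The residual sum of squares then measures past one-step extrapolation errors, which are of the same kind as the error at the cutoff.

We also show that the term $\sigma G^{1/4}/\sqrt N$ is necessary (Theorem 4). For CEFs with a bounded second derivative on an equally spaced support with $G\ge(\log N)^4$, this yields the optimal order of length,

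$$G^{-2}+N^{-2/5}+G^{1/4}N^{-1/2}$$

(Corollary 1). The first two terms are the length attainable with known $K$. Dropping the smoothness assumption thus costs only a constant factor in length exactly when $G=O(N^{2/5})$. Discreteness, usually seen as the obstacle, is what makes this possible. Finally, under sub-Gaussian errors, the number of exceptional cutoffs can be cut to $O(\ell\log^2N)$, at the price of a longer interval (Theorem 3).

Several ingredients come from earlier work. Coverage at most points, or on average, is studied by Wahba (1983), Hall and Horowitz (2013), Cai, Low, and Ma (2014), and Armstrong, Kolesár, and Plagborg-Møller (2022). Ganong and Jäger (2018) treat the threshold as random in order to test a null of no effect. The closest result is that of Lee and Barber (2021). They obtain the rate $G^{1/4}/\sqrt N$ for distribution-free inference on a regression function at a new draw of a discrete covariate, around a supplied estimator, using the same within-cell variance correction. Their target is drawn from the same distribution as the data. Ours is never sampled, and we must also find a center that competes with every restriction. Gibbs and Candès (2021) control the number of coverage failures along an arbitrary sequence, but need to observe each failure, which is impossible for a conditional mean. Adaptation to unknown local structure through data-driven filters is an idea of Juditsky and Nemirovski (2009), who study estimation. We use recursive residuals (Brown, Durbin, and Evans, 1975), their role in online regression (Azoury and Warmuth, 2001; Vovk, 2001), and the near-optimality of affine estimators (Donoho, 1994).

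Section 2 sets up the model, and Section 3 gives a simple variant of the BME interval that illustrates the coverage criterion. Section 4 contains the main results, Section 5 the lower bounds, and Section 6 concludes. The proofs are in the appendix.

## 2. ECONOMETRIC FRAMEWORK

### 2.1. Model

The running variable has support points $x_1<\dots<x_G$, with $G\ge2$, and we condition on its realizations. Cell $g$ contains the $n_g\ge n\ge2$ units with value $x_g$. Their potential outcomes are

$$Y_{gi}(a)=\mu_a(g)+\varepsilon_{gi}(a),\qquad a\in\{0,1\}.$$

If the cutoff is $x_c$, we observe $Y_{gi}(0)$ for $g<c$ and $Y_{gi}(1)$ for $g\ge c$. The parameter of interest is $\tau(c)=\mu_1(c)-\mu_0(c)$. Let $\bar Y_g$ be the mean of the observed outcomes in cell $g$, and let $\hat v_g$ be their sample variance divided by $n_g$.

**Assumption 1.** The CEFs $\mu_0$ and $\mu_1$ take values in $[0,1]$. The errors are independent across units, have mean zero, and satisfy $\mathbb E\varepsilon^2\le\sigma^2$ and $\mathbb E\varepsilon^4\le3\sigma^4$ for a known $\sigma\in(0,1]$.

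Some results also use the following condition.

**Assumption 2.** Each error satisfies $\mathbb Ee^{t\varepsilon}\le e^{t^2\sigma^2/2}$ for all $t$.

Both assumptions hold with $\sigma=1/2$ for any independent outcomes in $[0,1]$. Both allow $\mathcal N(0,\sigma^2)$ errors and arbitrary heteroskedasticity within the stated bounds. We write

$$s=\sigma/\sqrt n,\qquad u=s\sqrt{2\log(2G)},\qquad \Lambda=\log(2G/s).$$

The letter $C$ denotes a universal constant, unless a dependence is indicated.

### 2.2. Exceptional cutoffs

A procedure specifies, for each $c$, an interval $C_c$ computed from the data observed under cutoff $c$. We write $|C_c|$ for its length. For a given population, its *total miscoverage* is

$$\sum_{c=1}^G P\big(\tau(c)\notin C_c\big).$$

Call a cutoff *exceptional* if its coverage probability is below $1-\alpha$. If total miscoverage is at most $m$, then at most $m/\alpha$ cutoffs are exceptional. Moreover, if the cutoff is drawn uniformly from the support, coverage is at least $1-m/G$.

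In contrast to LC's model, the CEFs are fixed and $\tau(c)$ is an ordinary average treatment effect. The exceptional set depends on the population, and the researcher cannot know whether the actual cutoff lies in it. What she must believe is that the cutoff was not placed at one of the few points where these particular CEFs behave in an unprecedented way.

## 3. THE BME RESTRICTION AT MOST CUTOFFS

The BME interval assumes that the error at the cutoff is no larger than the largest error elsewhere. For out-of-sample errors, a relaxed version of this assumption holds automatically at most cutoffs, because a bounded sequence cannot exceed its previous record by a fixed factor very often.

Fix $\ell\ge1$ and $\kappa>1$. For $g>\ell$, let $\hat y_g\in[0,1]$ be any forecast of $\mu_0(g)$ based on the cells below $g$. For $c>\ell$, put

$$R_c=\max\Big\{u,\max_{\ell<g<c}|\bar Y_g-\hat y_g|\Big\},\qquad C_c=\big[\bar Y_c-\hat y_c\pm(\kappa R_c+2u)\big].$$

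For $c\le\ell$, the interval is arbitrary.

**Proposition 1.** *Under Assumptions 1 and 2, the total miscoverage of this procedure is at most $\ell+2+\max\{0,\log_\kappa(1/u)\}$.*

For example, let the support have spacing $\Delta$, and let $\hat y_g$ be $2\bar Y_{g-1}-\bar Y_{g-2}$, truncated to $[0,1]$. If $|\mu_0''|\le K$, then $\mathbb ER_c\le K\Delta^2+5u$. When the extrapolation bias $K\Delta^2$ dominates $u$, the interval therefore has the same order of length as the BSD interval, without using $K$.

This interval has two weaknesses. Like the BME interval, it is never shorter than the noise in a single cell mean. It also depends on a good choice of forecast. The next section removes both.

## 4. MAIN RESULTS

### 4.1. Construction

Fix a target $m\le G$ for total miscoverage, a memory $1\le\ell<G$, and a subspace $V\subseteq\mathbb R^\ell$ of dimension $d-1$. The leading case is $V=\mathbb R^\ell$. For $g>\ell$, let $\phi_g\in\mathbb R^d$ consist of a one, followed by the inner products of $(\bar Y_{g-1},\dots,\bar Y_{g-\ell})$ with an orthonormal basis of $V$. Set

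$$\lambda=\frac{s^2}{\ell},\qquad \gamma=\frac m{24G},\qquad L_j^2=4^j\cdot\frac{800s^2(\sqrt G+d\Lambda)}m,\qquad H_j=L_j^2+12s^2\sqrt G .$$

We move through the untreated cells from $g=1$ toward the cutoff, in episodes $j=0,1,\dots$. Episode $j$ starts at cell $g_j$, with $g_0=1$. Its first $\ell$ cells are a warm-up, and the remaining ones are *active*. After each active cell $t$, compute

$$S_t=\min_\theta\Big\{\sum_{g=g_j+\ell}^t(\bar Y_g-\theta'\phi_g)^2+\lambda\|\theta\|^2\Big\}-\sum_{g=g_j+\ell}^t\hat v_g .\tag{4.1}$$

This is the lack of fit of an autoregression, net of sampling noise. If

$$S_t>\gamma L_j^2\,(t-g_j+1)+H_j,\tag{4.2}$$

the episode ends, and the next one starts at $g_{j+1}=t+1$.

The episode $j$ that contains $c$ is determined by the cells below $c$. The interval for $\mu_0(c)$ is $I_c^0=[\hat y_c\pm L_j]$. If $c$ is active, then $\hat y_c=\hat\theta'\phi_c$, where $\hat\theta$ minimizes (4.1) at $t=c-1$ (and is zero if there is no earlier active cell). If $c$ is in a warm-up, the center is arbitrary. Once $L_j\ge1$, we stop updating and report $[0,1]$.

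Apply the same steps to the treated cells, moving down from $g=G$ to $c+1$. Intersect the resulting interval with $[\bar Y_c\pm2s\sqrt{G/m}]$ to obtain $I_c^1$. The CI is

$$C_c=\{y_1-y_0:\ y_1\in I_c^1,\ y_0\in I_c^0\}.$$

### 4.2. Coverage and length

For a sequence $\mu$ on $\{1,\dots,G\}$, define

$$r(\mu;s)=\inf_{w_0\in\mathbb R,\,w\in V}\Big\{\max_{\ell<g\le G}\Big|\mu(g)-w_0-\sum_{i=1}^\ell w_i\mu(g-i)\Big|+s\|w\|\Big\}.$$

This is bias plus standard deviation for the best fixed extrapolation rule, chosen with knowledge of $\mu$. Let $\tilde\mu_1$ denote $\mu_1$ in reverse order.

**Theorem 1.** *Suppose that Assumption 1 holds and that $144\Lambda(\ell+d\Lambda)\le m\le G$. Then:*

*(i) Total miscoverage is at most $m$.*

*(ii) At every cutoff $c$,*

$$\mathbb E|C_c|\le C\sqrt{\frac Gm}\left\{r(\mu_0;s)+\min\{r(\tilde\mu_1;s),s\}+sG^{-1/4}+s\sqrt{\frac{d\Lambda}G}\right\}.$$

**Remark 1.** In-sample residuals understate the noise. KR identify this as a source of the downward bias of clustered standard errors. The same effect is present in (4.1), and the term $d\Lambda$ in $L_j$ pays for it.

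**Remark 2.** The proof counts every warm-up cutoff as a failure. Reporting $[0,1]$ there can only improve coverage, and changes the length at no more than $2\ell\Lambda$ cutoffs on each side.

### 4.3. Comparison with honest confidence intervals

A *local restriction* is a nonempty convex set $\mathcal M\subseteq[0,1]^{\ell+1}$. A CEF *satisfies* it if every window of $\ell+1$ consecutive values lies in $\mathcal M$. Every convex class of CEFs that is invariant under shifts of the support induces such a restriction, namely the set of its windows.

Given $\mathcal M_0$ and $\mathcal M_1$, consider a researcher who knows that

$$(\mu_0(c-\ell),\dots,\mu_0(c))\in\mathcal M_0,\qquad(\mu_1(c),\dots,\mu_1(c+\ell))\in\mathcal M_1 .$$

She observes the cell means for $|g-c|\le\ell$, with independent $\mathcal N(0,s^2)$ errors. Let $\chi(\mathcal M_0,\mathcal M_1;s)$ be the infimum of the worst-case expected length over all CIs with coverage $1-\alpha$ throughout $\mathcal M_0\times\mathcal M_1$. These CIs may be nonlinear and may have random length.

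**Theorem 2.** *Let $\alpha\le1/4$ and $V=\mathbb R^\ell$, and suppose that the conditions of Theorem 1 hold. For all local restrictions $\mathcal M_0,\mathcal M_1$ satisfied by $\mu_0,\mu_1$, respectively, and for every $c$,*

$$\mathbb E|C_c|\le C\sqrt{\frac Gm}\left\{\chi(\mathcal M_0,\mathcal M_1;s)+sG^{-1/4}+s\sqrt{\frac{\ell\Lambda}G}\right\}.$$

*In particular, let $n_g=n$, $N=nG$ and $\epsilon\in(0,1)$. Suppose that $\sqrt G\ge432\Lambda/(\alpha\epsilon)$ and $\ell\le\sqrt G/\Lambda$, and take $m=\alpha\epsilon G$. Then at most $\epsilon G$ cutoffs are exceptional, whatever the CEFs, and under the restrictions*

$$\mathbb E|C_c|\le\frac C{\sqrt{\alpha\epsilon}}\left\{\chi(\mathcal M_0,\mathcal M_1;s)+\frac{\sigma G^{1/4}}{\sqrt N}\right\}.$$

The procedure does not depend on $\mathcal M_0$ or $\mathcal M_1$. The benchmark does not include restrictions that link the two CEFs, such as a constant treatment effect.

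### 4.4. Fewer exceptional cutoffs

A variant of the construction makes the number of exceptional cutoffs depend on $G$ only through logarithms. It learns only from large errors, in the manner of the second-order perceptron (Cesa-Bianchi, Conconi, and Gentile, 2005).

Take $V=\mathbb R^\ell$ and redefine $L_j=2^ju$. Only the first $\ell$ cells of the support are a warm-up. Each episode keeps a list of cells, which is empty at its start. The forecast $\hat y_g$ comes from the ridge regression with penalty $\lambda$, fitted to the cells on the list. Cell $g$ joins the list if $|\bar Y_g-\hat y_g|>L_j$. The episode ends when the size of the list exceeds

$$2+2\log\det\Big(I+\lambda^{-1}\sum_{g\in\text{list}}\phi_g\phi_g'\Big).$$

Use $I_c^0=[\hat y_c\pm2L_j]$, replaced by $[0,1]$ once $L_j\ge1$, and $I_c^1=[\bar Y_c\pm u]$.

**Theorem 3.** *Under Assumptions 1 and 2, this procedure has total miscoverage at most $21(\ell+1)\Lambda^2$. If $\alpha\le1/4$ and $\mu_0,\mu_1$ satisfy local restrictions $\mathcal M_0,\mathcal M_1$, then for every $c$,*

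$$\mathbb E|C_c|\le C\{\chi(\mathcal M_0,\mathcal M_1;u)+u\}.$$

The benchmark here is the honest CI for a problem whose error variance is larger by the factor $2\log(2G)$.

## 5. THE PRICE OF DROPPING SMOOTHNESS

The additive terms in Theorems 2 and 3 are not artifacts of the constructions. They must be paid even when both CEFs are constant.

**Theorem 4.** *Let $n_g=n$, let the errors be $\mathcal N(0,\sigma^2)$, and let $\alpha\le1/4$ and $0<m\le G/8$. Suppose that a procedure has at most $m$ exceptional cutoffs for every pair of CEFs with values in $[0,1]$. Then, at $\mu_0=\mu_1\equiv1/2$,*

$$\frac1G\sum_{c=1}^G\mathbb E|C_c|\ \ge\ \min\left\{\frac18,\ \frac s{28}\sqrt{\log\big(1+\sqrt G/m\big)}\right\}.$$

For $m\ge\sqrt G$, the second term has order $sG^{1/4}/\sqrt m$, as in Theorem 2. For $m\le G^{1/2-\delta}$ with fixed $\delta>0$, it has order $u$, as in Theorem 3. Any values on a finite support can be interpolated smoothly, so the bound also applies if coverage is required only for smooth CEFs with no bound on their derivatives.

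We now return to KR's leading case. Let $x_g=g/G$, and let $\mathcal M_H(K)$ consist of the functions from $[0,1]$ to $[0,1]$ whose derivative is Lipschitz with constant $K$.

**Corollary 1.** *Fix $K>0$, $\sigma\in(0,1]$, $\alpha\in(0,1/4]$ and $\epsilon\in(0,1/32]$. Let $n_g=n\ge2$, $N=nG\to\infty$ and $G\ge(\log N)^4$. Consider procedures with at most $\epsilon G$ exceptional cutoffs in every population that satisfies Assumption 1. Measure each by its largest expected length over all cutoffs and all such populations with $\mu_0,\mu_1\in\mathcal M_H(K)$. The smallest attainable value is of exact order*

$$G^{-2}+N^{-2/5}+G^{1/4}N^{-1/2},$$

*and this order is attained by a procedure that does not depend on $K$. At a cutoff in the middle third of the support, the minimax length of a CI that is honest over $\mathcal M_H(K)$ is of exact order $G^{-2}+N^{-2/5}$. The two orders agree if and only if $G=O(N^{2/5})$.*

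There are thus three regimes. For $G$ below $N^{1/5}$, length is governed by the gap between support points. Between $N^{1/5}$ and $N^{2/5}$, it has the order familiar from continuous designs. In both regimes the data can take the place of the smoothness assumption. Above $N^{2/5}$, the cells are too small to reveal irregularities that would affect coverage, and the assumption buys a faster rate.

## 6. CONCLUSIONS

LC's idea of calibrating inference to the observed lack of fit can be justified for fixed CEFs. It requires measuring lack of fit by extrapolation errors, and accepting a guarantee that excludes a small set of cutoffs. On these terms, knowing a convex local restriction on each CEF is worth at most a constant factor in length, plus a term of order $G^{1/4}/\sqrt N$.

Our results do not replace honest CIs when the cutoff may be special, for instance because another policy changes at the same point. The constants in Theorems 1–3 are far too large for designs with a few dozen support points, and we do not claim that the logarithmic conditions on $m$ and $G$ are necessary. Finding a version with sharp constants is the natural next step.

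## A. PROOFS OF RESULTS IN SECTIONS 3 AND 4

An interval computed from the cells below $c$ depends only on untreated outcomes. We can therefore run each recursion once on the full array $\{Y_{gi}(0)\}$, and obtain the intervals $I_c^0$ for all $c$ with their correct distributions. The sum of their failure probabilities is then the expected number of $c$ with $\mu_0(c)\notin I_c^0$. We call such a $c$ a *miss*. The treated side is symmetric.

Unless stated otherwise, $\bar Y_g$ and $\hat v_g$ below refer to the untreated array. We write $\mu=\mu_0$ and $\bar\varepsilon_g=\bar Y_g-\mu(g)$, and let $\mathcal F_g$ be generated by cells $1,\dots,g$.

### A.1. Proof of Proposition 1

By Assumption 2, $P(|\bar\varepsilon_g|>u)\le1/G$, and likewise for treated cell means. These events contribute at most 2 to total miscoverage, and the first $\ell$ cutoffs contribute at most $\ell$.

Any other failure at $c$ implies $|\mu(c)-\hat y_c|>\kappa R_c+u$ and $|\bar\varepsilon_c|\le u$. Hence $\kappa R_c<1$ and $R_{c+1}>\kappa R_c$. At the $k$th such cutoff, $R_c\ge\kappa^{k-1}u$. So $\kappa^ku<1$, which bounds their number by $\max\{0,\log_\kappa(1/u)\}$. ∎

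### A.2. Auxiliary lemmas

Consider a ridge regression with penalty $\lambda$, fitted sequentially to any subset of the cells $g>\ell$. Let $\hat y_g$ be the forecast from the earlier cells in the subset. Put

$$h_g=\phi_g'\Big(\lambda I+\sum_{i<g}\phi_i\phi_i'\Big)^{-1}\phi_g,\qquad p_g=\frac{h_g}{1+h_g},$$

where the sum runs over the subset. Also define $\Gamma=d\log\big(1+\lambda^{-1}\sum_{\ell<g\le G}\|\phi_g\|^2\big)$, with the sum over all cells.

**Lemma 1.** *With sums over the subset,*

$$\min_\theta\Big\{\sum_g(\bar Y_g-\theta'\phi_g)^2+\lambda\|\theta\|^2\Big\}=\sum_g(1-p_g)(\bar Y_g-\hat y_g)^2,$$

$$\sum_gp_g\le\log\det\Big(I+\lambda^{-1}\sum_g\phi_g\phi_g'\Big)\le\Gamma .$$

*Moreover, $\mathbb E\Gamma\le3d\Lambda$.*

*Proof.* Before cell $g$ is added, the objective equals its minimum plus $(\theta-\hat\theta)'A(\theta-\hat\theta)$, where $A=\lambda I+\sum_{i<g}\phi_i\phi_i'$. Adding $(\bar Y_g-\theta'\phi_g)^2$ raises the minimum by $(\bar Y_g-\hat y_g)^2/(1+h_g)$, and multiplies $\det A$ by $1+h_g$. Since $p_g\le\log(1+h_g)$, the two displays follow.

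Next, $\mathbb E\|\phi_g\|^2\le1+\ell(1+s^2)\le3\ell$. Jensen's inequality gives $\mathbb E\Gamma\le d\log(1+3G^3/s^2)\le3d\Lambda$. ∎

**Lemma 2.** *Let $y$ be $\mathcal F_{g-1}$-measurable, $e=\mu(g)-y$, and $W=(\bar Y_g-y)^2-\hat v_g$. Then*

$$W=e^2+2e\bar\varepsilon_g+\xi_g,$$

*where $\xi_g$ depends only on cell $g$, has mean zero, and has variance at most $4s^4$. For any constant $H\ge4s^2$,*

$$\mathbb E[\min(W,H)\mid\mathcal F_{g-1}]\ge\tfrac13\min(e^2,H)-s^4/H .$$

*Proof.* The decomposition holds with $\xi_g=\sum_{i\ne k}\varepsilon_{gi}\varepsilon_{gk}/(n_g(n_g-1))$. This variable has variance at most $2\sigma^4/(n_g(n_g-1))\le4s^4$, and is uncorrelated with $\bar\varepsilon_g$. So $W$ has conditional mean $x=e^2$ and conditional variance at most $4s^2x+4s^4$.

Put $Q^2=(x-H)^2+4s^2x+4s^4$. Since $2\min(W,H)=W+H-|W-H|$,

$$\mathbb E[\min(W,H)\mid\mathcal F_{g-1}]\ge\frac{x+H-Q}2=\frac{2x(H-s^2)-2s^4}{x+H+Q}.$$

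The denominator is at least $2H$, because $Q\ge|x-H|$. It is at most $4\max(x,H)$, because $Q^2\le x^2-xH+\frac54H^2\le\frac54\max(x,H)^2$. Finally, $2x(H-s^2)\ge\frac32xH$, and $xH/\max(x,H)=\min(x,H)$. ∎

For the next lemma and the two length bounds, fix $w_0\in\mathbb R$ and $w\in V$. Let

$$b=\max_{g>\ell}\Big|\mu(g)-w_0-\sum_iw_i\mu(g-i)\Big|,\qquad r=b+s\|w\|,$$

and let $\theta^*$ be the coefficient vector with $\theta^{*\prime}\phi_g=w_0+\sum_iw_i\bar Y_{g-i}$ and $\|\theta^*\|^2=w_0^2+\|w\|^2$. Since $|w_0|\le1+b+\sqrt\ell\|w\|$ and $s\le1$,

$$\lambda\|\theta^*\|^2\le3s^2+4r^2.\tag{A.1}$$

**Lemma 3.** *In the procedure of Section 4.1, suppose that $\gamma L_j^2\ge130r^2$. Conditional on the start of episode $j$ and on the cells before it, the probability that (4.2) ever holds in that episode is at most $1/4$.*

*Proof.* Because of the warm-up, all terms in (4.1) depend only on cells from $g_j$ on. These are independent of the conditioning information, so we may treat $g_j$ as fixed.

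Let $e_g^*=\mu(g)-\theta^{*\prime}\phi_g$ and $T=t-g_j+1$. Evaluating (4.1) at $\theta^*$ and using Lemma 2,

$$S_t\le\sum e_g^{*2}+2\sum e_g^*\bar\varepsilon_g+\sum\xi_g+\lambda\|\theta^*\|^2,$$

where the sums run from $g_j+\ell$ to $t$. We bound each sum uniformly in $t\le G$. If $r=0$, the first two vanish, so assume $r>0$.

For the first sum, let $Z_g=\sum_iw_i\bar\varepsilon_{g-i}$, so that $e_g^{*2}\le2r^2+2Z_g^2$. Assumption 1 gives $\mathbb EZ_g^2\le r^2$ and $\mathbb EZ_g^4\le3r^4$. Also, $Z_g$ and $Z_{g'}$ are independent when $|g-g'|\ge\ell$. The sum of the first $t_k=2^k\ell$ terms $Z_g^2$ (or of all of them, if there are fewer) therefore has mean at most $t_kr^2$ and variance at most $6\ell t_kr^4$. By Chebyshev's inequality, it exceeds $15t_kr^2$ with probability at most $6/(196\cdot2^k)$. Summing over $k\ge0$, none of these events occurs with probability at least $15/16$. The smallest $t_k$ that is at least the number of active cells satisfies $t_k\le2T$. Hence $\sum e_g^{*2}\le62r^2T$ for all $t$.

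The second sum is a martingale whose increments have variance at most $4s^2r^2$. We use the Hájek–Rényi inequality for martingales (Chow, 1960): if $M_k$ has mean zero and increment variances $v_k$, and $a_k>0$ is nondecreasing, then $P(|M_k|\ge a_k\text{ for some }k)\le\sum_kv_k/a_k^2$. With $a_k=64r^2k+s^2$, the right side is at most $1/16$. So the second sum is at most $64r^2T+s^2$ for all $t$, with probability at least $15/16$.

By Kolmogorov's inequality, the third sum is at most $8s^2\sqrt G$ for all $t$, with probability at least $15/16$.

Together with (A.1), these bounds give $S_t\le130r^2T+12s^2\sqrt G$ for all $t$, with probability at least $13/16$. On this event (4.2) never holds. ∎

### A.3. Proof of Theorem 1

*Part (i).* Since $L_0\ge s/G$, at most $2\Lambda$ episodes have $L_j<1$. No miss occurs afterward.

Fix such an episode $j$. Let $\mathcal A_j$ be its set of active cells and $T_j$ its total number of cells, with $T_j=0$ if it is never reached. The event $\{g\in\mathcal A_j\}$ is in $\mathcal F_{g-1}$. By Lemma 1, $S_t$ is the sum over active cells of

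$$U_g=(1-p_g)(\bar Y_g-\hat y_g)^2-\hat v_g=(1-p_g)W_g-p_g\hat v_g,$$

where $W_g=(\bar Y_g-\hat y_g)^2-\hat v_g$. Condition (4.2) does not hold before the last active cell. Therefore

$$\sum_{g\in\mathcal A_j}\min(U_g,H_j)\le\gamma L_j^2T_j+2H_j.\tag{A.2}$$

Let $B_g$ be the indicator of $|\mu(g)-\hat y_g|>L_j$. On $\{g\in\mathcal A_j\}$, both $B_g$ and $p_g$ are $\mathcal F_{g-1}$-measurable. We have

$$\min(U_g,H_j)\ge(1-p_g)\min(W_g,H_j)-p_g\hat v_g,$$

as well as $\mathbb E\hat v_g\le s^2$ and $H_j\ge\max(L_j^2,4s^2)$. Lemma 2 thus gives

$$\mathbb E[\min(U_g,H_j)\mid\mathcal F_{g-1}]\ge\frac{L_j^2}3B_g-\frac{s^4}{H_j}-\Big(s^2+\frac{L_j^2}3\Big)p_g .$$

Sum over $\mathcal A_j$, take expectations, and apply (A.2) and Lemma 1:

$$\mathbb E\sum_{g\in\mathcal A_j}B_g\le3\gamma\,\mathbb ET_j+\frac{6H_j}{L_j^2}+\frac{3Gs^4}{H_jL_j^2}+\Big(\frac{3s^2}{L_j^2}+1\Big)3d\Lambda .$$

By the definition of $H_j$, the right side is at most

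$$3\gamma\,\mathbb ET_j+6+3d\Lambda+\frac{73s^2(\sqrt G+d\Lambda)}{L_j^2}.$$

Add $\ell$ for each warm-up and sum over $j$, using $\sum_jT_j\le G$ and $\sum_jL_j^{-2}\le\frac43L_0^{-2}$. The expected number of misses is at most

$$3\gamma G+2\Lambda(\ell+6+3d\Lambda)+\frac{100s^2(\sqrt G+d\Lambda)}{L_0^2}\le\frac m8+\frac m8+\frac m8 .$$

For the middle term we used $\Lambda\ge1$ and the lower bound on $m$.

The recursion on the treated side contributes another $3m/8$. By Chebyshev's inequality, the intervals $[\bar Y_c\pm2s\sqrt{G/m}]$ contribute at most $m/4$. The total is at most $m$.

*Part (ii).* Let $j^*$ be the first $j$ with $\gamma L_j^2\ge130r^2$. By Lemma 3, episode $j^*+k$ is reached with probability at most $4^{-k}$. Hence

$$\mathbb E|I_c^0|\le2\sum_{k\ge0}4^{-k}L_{j^*+k}=4L_{j^*}\le4\max\big\{L_0,\,2r\sqrt{130/\gamma}\big\}.$$

Now take the infimum over $(w_0,w)$. The same bound holds on the treated side with $\tilde\mu_1$, where we also have $|I_c^1|\le4s\sqrt{G/m}$. ∎

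### A.4. Proof of Theorem 2

Write each element of a local restriction $\mathcal M$ as $(x,y)$, where $y$ is the value to be extrapolated and $x\in\mathbb R^\ell$ holds the other values. Thus $y$ is the last coordinate for $\mathcal M_0$ and the first for $\mathcal M_1$. Define the modulus

$$\omega=\sup\{y-y':(x,y),(x',y')\in\mathcal M,\ \|x-x'\|\le s\},$$

and write $\omega_0,\omega_1$ for its values at $\mathcal M_0,\mathcal M_1$. The two steps below follow Donoho (1994).

*Step 1: $r(\mu_0;s)\le\frac32\omega_0$ and $r(\tilde\mu_1;s)\le\frac32\omega_1$.* The set $\mathcal D=\mathcal M-\mathcal M$ is convex and symmetric. Scaling a point toward zero shows that $y\le\omega(1+\|x\|/s)$ on $\mathcal D$. Separate $\mathcal D$ from the open convex set $\{y>\omega(1+\|x\|/s)\}$. The separating hyperplane is not vertical, since that set projects onto all of $\mathbb R^\ell$. We obtain $\beta$ and $w$ with

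$$y\le\beta+w'x\ \text{ on }\mathcal D,\qquad\beta+w'x\le\omega(1+\|x\|/s)\ \text{ for all }x .$$

The second inequality gives $\beta\le\omega$ and $s\|w\|\le\omega$. By the first, $y-w'x$ ranges over an interval of length at most $\omega$ on $\mathcal M$. Take $w_0$ to be its midpoint. Every window of the CEF lies in $\mathcal M$, so the claim follows.

*Step 2: $\chi\ge\omega_0/10$ and $\chi\ge\min(\omega_1,s)/20$.* Suppose that two elements of $\mathcal M_0\times\mathcal M_1$ give observed mean vectors at distance at most $s$. The total variation distance between their data distributions is at most $2\Phi(1/2)-1<0.39$. Under either one, an honest CI contains both values of $\tau(c)$ with probability at least $1-2\alpha-0.39>1/10$.

Varying $\mu_0$ alone gives the first bound, since $\mu_0(c)$ is not observed. For the second, take a pair in the definition of $\omega_1$ with $y-y'=D>0$. Move one element toward the other so that their difference shrinks by the factor $\frac12\min(1,s/D)$. The observed means, which now include $y$, are then within distance $s$, and the effects differ by $\min(D,s)/2$.

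Substituting the two steps into Theorem 1(ii), with $d=\ell+1\le2\ell$, proves the first claim. Under the conditions of the second claim,

$$144\Lambda(\ell+d\Lambda)\le432\Lambda\sqrt G\le m,$$

so Theorem 1 applies. Finally, $\ell\Lambda/G\le G^{-1/2}$ and $sG^{-1/4}=\sigma G^{1/4}/\sqrt N$. ∎

### A.5. Proof of Theorem 3

At most $2\Lambda$ episodes have $L_j<1$, and by Lemma 1 each list has at most $2\Gamma+3$ cells. At a miss $c>\ell$, either $|\bar\varepsilon_c|>u$ or cell $c$ joins a list. The intervals $I_c^1$ contribute at most 1. Total miscoverage is therefore at most

$$\ell+2\Lambda(6d\Lambda+3)+2\le21(\ell+1)\Lambda^2 .$$

For the length, let $R=\max_{g>\ell}|\bar Y_g-\theta^{*\prime}\phi_g|$. Suppose that $L_j\ge2R$ and $L_j^2\ge\lambda\|\theta^*\|^2$. If the list in episode $j$ has size $M$ and log determinant $D$, Lemma 1 gives

$$L_j^2(M-D)\le\sum_{g\in\text{list}}(1-p_g)(\bar Y_g-\hat y_g)^2\le MR^2+\lambda\|\theta^*\|^2\le L_j^2\Big(\frac M4+1\Big).$$

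So $M\le\frac43(D+1)$, and the episode never ends. Every level that is reached thus satisfies

$$L_j\le\max\{u,\,4R,\,2\sqrt\lambda\|\theta^*\|\}.$$

The sub-Gaussian maximal inequality gives $\mathbb ER\le b+u(1+\|w\|)$. With (A.1), we obtain $\mathbb E|C_c|\le C\{r(\mu_0;u)+u\}$. Steps 1 and 2 of Section A.4, with $u$ in place of $s$, complete the proof. ∎

## B. PROOFS OF RESULTS IN SECTION 5

### B.1. Proof of Theorem 4

We use a sparse mixture, as in the theory of signal detection (Baraud, 2002). Put

$$q=\frac{8m}G,\qquad t=\min\Big\{\frac12,\ s\sqrt{\tfrac1{46}\log(1+\sqrt G/m)}\Big\}.$$

Let $\eta_1,\dots,\eta_G$ be independent, equal to $\pm1$ with probability $q/2$ each, and zero otherwise. Take $\mu_1\equiv1/2$ and $\mu_0(g)=1/2+t\eta_g$, so that $\tau(c)=-t\eta_c$. Let $Q_c$ be the mixture distribution of the data under cutoff $c$, and let $P_c$ be their distribution when $\eta=0$. Under cutoff $c$, the data are independent of $\eta_c$.

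For every $\eta$, the failure probabilities at the cutoffs with $\eta_c\ne0$ sum to at most $m+\alpha\,\#\{c:\eta_c\neq0\}$. Taking expectations and dividing by $qG/2$,

$$\frac1G\sum_c\big[Q_c(t\notin C_c)+Q_c(-t\notin C_c)\big]\le2\alpha+\frac{2m}{qG}\le\frac34 .$$

So the average of $Q_c(|C_c|\ge2t)$ over $c$ is at least $1/4$.

Let $y=\sqrt G/(46m)$. By concavity of the logarithm, $t^2/s^2\le\log(1+y)$, and hence $\cosh(t^2/s^2)-1\le y^2/2$. The chi-square divergence of $Q_c$ from $P_c$ is therefore at most

$$\big\{1+q^2(\cosh(t^2/s^2)-1)\big\}^G-1\le e^{32/46^2}-1\le\frac1{64}.$$

The total variation distance is at most $1/16$. So the average of $P_c(|C_c|\ge2t)$ exceeds $1/8$, and the average expected length is at least $t/4$. ∎

### B.2. Proof of Corollary 1

Constants in this proof may depend on $K,\sigma,\alpha$ and $\epsilon$.

*Upper bound.* Let $\ell$ be the largest power of two not exceeding $2\sqrt G$. Let $V$ be spanned by the indicators of the lag sets $\{1,\dots,k\}$ for $k=1,2,4,\dots,\ell$, and take $m=\alpha\epsilon G$. Then $d$ and $\Lambda$ are $O(\log N)$, so $d\Lambda=O(\sqrt G)$, and Theorem 1 applies for large $N$.

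For each power of two $k\le\ell/2$, the space $V$ contains the rule $w$ with weight $(3k+1)/(2k^2)$ on lags $1,\dots,k$ and weight $-(k+1)/(2k^2)$ on lags $k+1,\dots,2k$. This rule reproduces linear functions, and satisfies $\|w\|_1\le3$ and $\|w\|^2\le5/k$. By Taylor's theorem, for $\mu\in\mathcal M_H(K)$,

$$r(\mu;s)\le\frac{6Kk^2}{G^2}+s\sqrt{\frac5k}.\tag{B.1}$$

The two terms are balanced when $k$ is of order $GN^{-1/5}$. Choosing the nearest admissible $k$ gives

$$r(\mu;s)=O\big(G^{-2}+N^{-2/5}+sG^{-1/4}\big).$$

The same holds for the reversed sequence, so Theorem 1 gives the upper bound.

If $K$ is known and $c$ lies in the middle third, apply the same rule on each side, with $k$ of order $\max\{1,GN^{-1/5}\}$. By (B.1) and Chebyshev's inequality, this gives an honest CI of length $O(G^{-2}+N^{-2/5})$.

*Lower bound.* Let the errors be Gaussian. Theorem 4 with $m=\epsilon G$ gives the term $G^{1/4}N^{-1/2}$.

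For the other terms, let $k$ be an integer with $1\le k\le G/2$, and put

$$t=\frac{Kk^2}{8G^2},\qquad\psi(z)=t\,(1-z^2/k^2)_+^2 .$$

Take $\mu_1\equiv1/2$ and $\mu_0(g)=1/2+\sum_i\eta_i\psi(g-2ik)$, with independent uniform signs $\eta_i$. Since $|\psi''|\le8t/k^2$ almost everywhere, these CEFs belong to $\mathcal M_H(K)$ if $t\le1/2$.

Let $\mathcal C$ be the set of cutoffs within $k/2$ of a multiple of $2k$. Then $|\mathcal C|\ge G/4$. For $c\in\mathcal C$, flipping the sign of the bump that contains $c$ changes $\tau(c)$ by at least $t$. If $k=1$, the flip does not change the distribution of the data, since the bump is nonzero only at cell $c$. If $t\sqrt k\le s/10$, it changes that distribution by at most $\sqrt{8k}\,t/(s\sqrt{2\pi})\le1/8$ in total variation.

The flip preserves the distribution of $\eta$, and the failure probability averaged over $c\in\mathcal C$ is at most $\alpha+4\epsilon$ for every $\eta$. In either case, averaged over $\eta$ and $c\in\mathcal C$, the interval therefore contains both values of $\tau(c)$ with probability at least

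$$1-2(\alpha+4\epsilon)-\tfrac18\ge\tfrac18 .$$

So the largest expected length is at least $t/8$.

Now take $k=\max\{1,\lfloor c_0GN^{-1/5}\rfloor\}$ for a small constant $c_0>0$. For large $N$ all the conditions above hold, and $t$ has order $G^{-2}+N^{-2/5}$. The same two-point argument, with a single bump centered at $c$, gives this lower bound for honest CIs.

Finally, $G^{1/4}N^{-1/2}=O(G^{-2}+N^{-2/5})$ if and only if $G=O(N^{2/5})$. ∎
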